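\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\wgt}{\operatorname{wt}}
\newcommand{\predf}{\operatorname{pred}}
\newcommand{\succf}{\operatorname{succ}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\algo}[1]{\textsf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Counting the Unfaithful Arguments\\ of the Compensated Horner Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compensated Horner algorithm evaluates a polynomial of degree $n$ faithfully when the condition number is below about $1/(8n^2\uu)$, where $\uu=2^{-t}$ is the unit roundoff. We ask at how many arguments it can fail for one polynomial, and we bound this number in terms of the number $k$ of sign changes of the coefficients. We first strengthen Descartes' rule of signs: in any degree, there are $\xi_1,\dots,\xi_k>0$ such that the condition number at every $x>0$ is at most $\prod_j (x+\xi_j)/|x-\xi_j|$. This gives the exact maximal logarithmic length of the set of ill-conditioned positive arguments. We then consider binary arithmetic with rounding to nearest and unbounded exponents. If $t\to\infty$, $k/t\to\infty$ and $\ln n=o(t)$, the positive arguments with an unfaithful result amount in the worst case to $(\pi^2/(2\ln^2 2)+o(1))\,k/t$ binades. For fixed $k\ge3$, the expanded form of $(1-x)^k$ has $\Theta(\uu^{1/k-1})$ such arguments, the largest order possible with $k$ sign changes and fixed degree.
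\end{abstract}

\section{Introduction}

\subsection{Motivation}

The compensated Horner algorithm \cite{GLL} computes the rounding errors of Horner's rule exactly and uses them to correct its result. Langlois and Louvet \cite{LL} proved that the corrected value is a faithful rounding of $p(x)$ as soon as
\begin{equation}\label{eq:crit}
\cond(p,x)<\kappa_n:=\frac{1-\uu}{2+\uu}\,\uu\,\gamma_{2n}^{-2}\approx\frac1{8n^2\uu},
\end{equation}
where $n$ is the degree of $p$. Lange and Rump \cite{LR} later gave criteria of this kind for general expressions evaluated in pair arithmetic.

Such criteria concern one argument at a time, whereas a program often evaluates one polynomial at many arguments. The first experiment of \cite{LL} does so for $(1-x)^n$, and shows a zone of unfaithful results that widens with $n$. This suggests the question we study. \emph{At how many floating point arguments can the evaluation of a given polynomial be unfaithful, and is $(1-x)^n$ the worst example?}

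Let $k$ be the number of sign changes in the coefficients of $p$. By Descartes' rule, $\cond(p,x)$ is infinite for at most $k$ positive arguments. We prove that $k$ also controls its finite values: there are $\xi_1,\dots,\xi_k>0$ such that
\begin{equation}\label{eq:dom}
\cond(p,x)\le\prod_{j=1}^k\frac{x+\xi_j}{|x-\xi_j|}\qquad\text{for all }x>0
\end{equation}
(Theorem~\ref{th:dom} in Section~\ref{sec:descartes}). Thus $p$ is nowhere worse conditioned on $(0,\infty)$ than some polynomial of degree $k$. We deduce the exact maximal length, for the measure $dx/x$, of the set where $\cond(p,x)\ge\kappa$ (Theorem~\ref{th:length}). With (\ref{eq:crit}), this bounds the number of unfaithful arguments (Theorem~\ref{th:upper} in Section~\ref{sec:upper}).

A large condition number does not force a wrong result, and rounding the coefficients of an extremal polynomial may destroy its ill-conditioning. So the sharpness of this bound for the algorithm itself is a separate problem. Section~\ref{sec:sharp} solves it in two regimes, for precision $t\to\infty$ and unbounded exponents.
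\begin{itemize}
\item For fixed $k\ge3$ and fixed degree, the bound is $O(\uu^{1/k-1})$ arguments, and $(1-x)^k$ attains this order (Theorem~\ref{th:binom}).
\item If $k/t\to\infty$ and $\ln n=o(t)$, the worst case is asymptotic to
\[
\frac{\pi^2}{2\ln^2 2}\,\frac kt\approx 10.27\,\frac kt\quad\text{binades}
\]
(Theorem~\ref{th:main}). Here $(1-x)^k$ is far from extremal, since it violates (\ref{eq:crit}) on only $O(\ln(k/t))$ binades.
\end{itemize}

The size of the set where a polynomial is small is the subject of the lemmas of Cartan and P\'olya, surveyed in \cite{Lub}. Their bounds depend on the degree. The Tur\'an--Nazarov inequality \cite{Naz} and its version for discrete sets \cite{FY} depend on the number of terms and on the size of the exponents. In numerical analysis, the sets where $\cond(p,x)\ge\kappa$ are known as root neighbourhoods \cite{Mos}, and the probability that random data are ill-conditioned was estimated in \cite{Dem}. With $n$ factors in place of $k$, inequality (\ref{eq:dom}) follows at once from the factorization of $p$. We know of no earlier version with $k$ factors, and of no earlier worst-case count of unfaithful arguments.

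We borrow three tools. Theorem~\ref{th:length} uses a contraction argument familiar from P\'olya-type inequalities, and the solution of Zolotarev's third problem \cite{Akh,BT}. The rounding of the coefficients in Section~\ref{sec:sharp} is a form of noise shaping, as in sigma-delta quantization \cite{DD}.

\subsection{Notations}

We work in binary floating point arithmetic with $t$ significant bits and $\uu=2^{-t}$. Rounding is to nearest, with ties to even. The exponent range is unbounded, so there is no underflow or overflow. The set of floating point numbers is $\F$, the rounded operations are $\oplus$ and $\otimes$, and $\gamma_j=j\uu/(1-j\uu)$, where $j\uu<1$ is always assumed.

For $y>0$, $\ufp(y)$ is the largest power of two not exceeding $y$. A floating point number of magnitude at least $y$ is an integer multiple of $2\uu\ufp(y)$. The distance from a real number $y$ to $\Z$ is $\|y\|$.

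Let $\predf(f)$ and $\succf(f)$ be the neighbours in $\F$ of $f\in\F\setminus\{0\}$. Then $f$ is a \emph{faithful rounding} of $y$ if $\predf(f)<y<\succf(f)$, and $0$ is a faithful rounding of $0$ only. In both cases
\begin{equation}\label{eq:faith}
|f-y|\le2\uu|y|.
\end{equation}

For a nonzero real polynomial $p=\sum a_iX^i$ and $x>0$ we write
\[
\widetilde p(x)=\sum|a_i|x^i,\qquad \cond(p,x)=\widetilde p(x)/|p(x)|\in[1,\infty].
\]
Sign changes are counted after deleting the zero coefficients, and roots are counted with multiplicity.

The \emph{logarithmic length} of $E\subset(0,\infty)$ is $\ell(E)=\int_Edx/x$. Its counterpart for a set $S$ of positive floating point numbers is the \emph{weight}
\[
\wgt(S)=\sum_{x\in S}\ln\frac{\succf(x)}x .
\]
Every term lies between $\uu$ and $2\uu$, so the weight determines the cardinality within a factor of two. A binade $\F\cap[2^e,2^{e+1})$ has weight $\ln2$, and we say that $S$ amounts to $\wgt(S)/\ln2$ binades. For an interval $I$ of finite logarithmic length,
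\begin{equation}\label{eq:wt}
|\wgt(I\cap\F)-\ell(I)|\le2\uu .
\end{equation}

\section{The compensated Horner algorithm}

We recall the algorithm and the known bounds that we need. The error free transformations \algo{TwoProd} and \algo{TwoSum} return a rounded product or sum, together with its exact rounding error.

\begin{algorithm}
Compensated Horner algorithm
\begin{tabbing}
\quad\=\kill
function $\bar r=\algo{CompHorner}(p,x)$\\
$s_n=a_n$, \ $c_n=0$\\
for $i=n-1:-1:0$\\
\>$[p_i,\pi_i]=\algo{TwoProd}(s_{i+1},x)$\\
\>$[s_i,\sigma_i]=\algo{TwoSum}(p_i,a_i)$\\
\>$c_i=c_{i+1}\otimes x\oplus(\pi_i\oplus\sigma_i)$\\
end\\
$\bar r=s_0\oplus c_0$
\end{tabbing}
\end{algorithm}

For $x>0$ we put $S_j=\sum_{i\ge j}a_ix^{i-j}$ and $\widetilde S_j=\sum_{i\ge j}|a_i|x^{i-j}$.

\begin{theorem}[\cite{GLL,LL}]\label{th:known}
Let $p$ have degree $n\ge1$ and coefficients in $\F$, and let $x\in\F$ be positive. Then, for every $j$,
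\begin{equation}\label{eq:known}
|S_j-s_j|\le\gamma_{2n}\widetilde S_j,\qquad |S_j-s_j-c_j|\le\gamma_{2n}^2\widetilde S_j .
\end{equation}
Moreover $\sum_i(|\pi_i|+|\sigma_i|)x^i\le\gamma_{2n}\widetilde p(x)$ and $|\bar r-p(x)|\le\uu|p(x)|+\gamma_{2n}^2\widetilde p(x)$. If (\ref{eq:crit}) holds, then $\bar r$ is a faithful rounding of $p(x)$.
\end{theorem}

The bounds (\ref{eq:known}) are usually stated for $j=0$. The general case follows by applying them to $\sum_{i\ge j}a_iX^{i-j}$. The object of this paper is the set
\[
U(p)=\{x\in\F:\ x>0,\ \algo{CompHorner}(p,x)\text{ is not a faithful rounding of }p(x)\}.
\]

\section{From sign changes to the condition number}\label{sec:descartes}

In this section the coefficients are arbitrary real numbers. We use Descartes' rule and the lemma of Segner on which its classic proof rests: for $\xi>0$, multiplication by $X-\xi$ increases the number of sign changes by at least one (see \cite{Ben}).

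\subsection{A Descartes rule for the condition number}

It is known that every sign pattern with $k$ changes belongs to a polynomial with $k$ positive roots \cite{Gra}. The next lemma lets us reach such a polynomial from $p$ without decreasing the condition number at any positive argument.

\begin{lemma}\label{lem:step}
Let $p$ have $k$ sign changes and $d<k$ positive roots. There is a polynomial $q$ with more than $d$ positive roots, whose coefficients have the same signs as those of $p$, such that
\[
|q(x)|\le|p(x)|\quad\text{and}\quad\widetilde q(x)\ge\widetilde p(x)\qquad\text{for all }x>0.
\]
\end{lemma}

\begin{proof}
Choose $i_0<i_1<\dots<i_k$ such that $a_{i_0}$ is the lowest nonzero coefficient of $p$ and $a_{i_0},\dots,a_{i_k}$ are nonzero with alternating signs. Vanishing at the positive roots of $p$, with their multiplicities, imposes $d$ linear conditions. Hence some nonzero polynomial
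\[
f=b_1X^{i_1}+\dots+b_{d+1}X^{i_{d+1}}
\]
satisfies them. By Descartes' rule, the $b_l$ are nonzero and alternate in sign, and $f$ has exactly $d$ positive roots. Replacing $f$ by $-f$ if needed, we may assume that $b_l$ has the sign of $a_{i_l}$ for every $l$.

The rational function $R=-f/p$ has no zero and no pole in $(0,\infty)$. Since $i_1>i_0$ and $b_1a_{i_0}<0$, it is positive near $0$ and tends to $0$ there. So $R>0$ on $(0,\infty)$. If $f$ and $p$ had the same degree, their leading coefficients would have the same sign, and $R$ would be negative near infinity. Hence $\deg f<\deg p$, and $R$ also tends to $0$ at infinity.

Therefore $R$ attains its maximum $1/\tau$ at some $x_0>0$. Put
\[
q=p+\tau f=p\,(1-\tau R).
\]
The first expression shows that the coefficients keep their signs and do not decrease in magnitude. The second shows that $|q|\le|p|$ on $(0,\infty)$, and that $q$ has all the positive roots of $p$ and an additional one at $x_0$.
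\end{proof}

\begin{theorem}\label{th:dom}
Let $p$ be a nonzero real polynomial, of any degree, with $k$ sign changes. There exist $\xi_1,\dots,\xi_k>0$ such that (\ref{eq:dom}) holds. Consequently
\begin{equation}\label{eq:int}
\int_0^\infty\ln\cond(p,x)\,\frac{dx}x\le\frac{\pi^2}2\,k .
\end{equation}
Both relations are equalities for $p=\prod_{j=1}^k(X-\xi_j)$.
\end{theorem}

\begin{proof}
After at most $k$ applications of Lemma~\ref{lem:step} we obtain a polynomial $q$ with $k$ sign changes and $k$ positive roots $\xi_j$, such that $\cond(p,x)\le\cond(q,x)$ for all $x>0$. Write $q=f\prod_j(X-\xi_j)$. By Segner's lemma $f$ has no sign change, so $\widetilde f(x)=|f(x)|$. The triangle inequality gives
\[
\widetilde q(x)\le|f(x)|\prod_j(x+\xi_j),
\]
which proves (\ref{eq:dom}). Inequality (\ref{eq:int}) follows because, for every $\xi>0$,
\[
\int_0^\infty\ln\frac{x+\xi}{|x-\xi|}\,\frac{dx}x=2\int_0^1\ln\frac{1+x}{1-x}\,\frac{dx}x=4\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}2 .
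\]
Finally, $p=\prod_j(X-\xi_j)$ has alternating coefficients, so $\widetilde p(x)=\prod_j(x+\xi_j)$.
\end{proof}

\begin{remark}
The quantity $\log_2\cond(p,x)$ measures the number of bits lost by cancellation. If $\ln x$ is uniformly distributed and $x$ ranges over $\Lambda$ binades, (\ref{eq:int}) bounds its mean by $10.28\,k/\Lambda$, whatever the degree and the magnitudes of the coefficients.
\end{remark}

\subsection{The length of the ill-conditioned set}

Let $K$ be the complete elliptic integral of the first kind, and let $\mu(y)=\frac\pi2K(\sqrt{1-y^2})/K(y)$ be the Gr\"otzsch function. It is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, and \cite[chap.~5]{AVV}
\begin{equation}\label{eq:mu}
\ln\frac1y<\mu(y)<\ln\frac4y,\qquad \mu(y)\,\mu\Big(\frac{1-y}{1+y}\Big)=\frac{\pi^2}2 .
\end{equation}

For $k\ge1$ and $L>0$, let $Z$ be the minimum of
\[
\max_{[1,e^L]}|B|\Big/\min_{[-e^L,-1]}|B|
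\]
over the rational functions $B$ of degree at most $k$. Zolotarev's theorem states that
\begin{equation}\label{eq:zol}
\mu(Z)\,\mu(e^{-L})=\pi^2k,
\end{equation}
see \cite[Relation (3.5)]{BT}. The minimum is attained by a function $B(x)=\prod_{j=1}^k(x-\xi_j)/(x+\xi_j)$ with all $\xi_j\in[1,e^L]$, see \cite{Akh,Wac}. Every function of this form satisfies $B(-x)=1/B(x)$, so for it the above ratio is $\max_{[1,e^L]}|B|^2$.

For $\kappa>1$ we define $L_k(\kappa)>0$ by
\[
\mu(\kappa^{-2})\,\mu(e^{-L_k(\kappa)})=\pi^2k .
\]
The inequalities in (\ref{eq:mu}) give
\begin{equation}\label{eq:Lbig}
\frac{\pi^2k}{2\ln(2\kappa)}-\ln4<L_k(\kappa)<\frac{\pi^2k}{2\ln\kappa}.
\end{equation}
The identity in (\ref{eq:mu}) gives $\mu(\tanh(L_k(\kappa)/2))=\mu(\kappa^{-2})/(2k)$. Hence $\tanh(L_k(\kappa)/2)<4\kappa^{-1/k}$, and
\begin{equation}\label{eq:Lsmall}
L_k(\kappa)<9\kappa^{-1/k}\qquad\text{if }\kappa\ge8^k .
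\end{equation}

\begin{theorem}\label{th:length}
Let $p$ be a real polynomial with $k\ge1$ sign changes, and let $\kappa>1$. The set
\[
E=\{x>0:\ \cond(p,x)\ge\kappa\}
\]
is a union of at most $k$ compact intervals, and $\ell(E)\le L_k(\kappa)$. For every $k$ and $\kappa$, equality holds for some polynomial of degree $k$.
\end{theorem}

\begin{proof}
The condition number tends to $1$ at $0$ and at infinity, so $E$ is compact. It is the set where $(\kappa p-\widetilde p)(\kappa p+\widetilde p)\le0$. Both factors have the same coefficient signs as $p$, so their product has at most $2k$ positive roots. Each component of $E$ accounts for at least two of them: its two ends, or a multiple root if it is a single point. This proves the first claim.

Assume $\ell=\ell(E)>0$, and put $\varphi(x)=\ell(E\cap(0,x])$. Then $\varphi$ maps $E$ onto $[0,\ell]$, and $|\varphi(x)-\varphi(\xi)|\le|\ln x-\ln\xi|$. We have
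\[
\frac{|x-\xi|}{x+\xi}=\tanh\frac{|\ln x-\ln\xi|}2 .
\]
So Theorem~\ref{th:dom} yields, for all $x\in E$,
\[
\prod_{j=1}^k\tanh\frac{|\varphi(x)-\varphi(\xi_j)|}2\le\prod_{j=1}^k\frac{|x-\xi_j|}{x+\xi_j}\le\frac1\kappa .
\]
With $\zeta_j=e^{\varphi(\xi_j)}$, this says that $\prod_j|y-\zeta_j|/(y+\zeta_j)\le1/\kappa$ for all $y\in[1,e^\ell]$. The Zolotarev number of this interval is therefore at most $\kappa^{-2}$, and (\ref{eq:zol}) gives $\ell\le L_k(\kappa)$.

For equality, let $p$ be the numerator of Zolotarev's function for $L=L_k(\kappa)$. Then $\cond(p,x)=1/|B(x)|\ge\kappa$ on $[1,e^L]$.
\end{proof}

\section{An \emph{a priori} bound for the unfaithful arguments}\label{sec:upper}

We now return to floating point arithmetic.

\begin{theorem}\label{th:upper}
Let $p$ have degree $n\ge1$, coefficients in $\F$ and $k$ sign changes. Assume $\kappa_n>1$. If $k=0$, then $U(p)$ is empty. Otherwise
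\[
\wgt(U(p))\le L_k(\kappa_n)+2k\uu\qquad\text{and}\qquad\#U(p)\le L_k(\kappa_n)/\uu+k .
\]
\end{theorem}

\begin{proof}
If $k=0$, the condition number is $1$ for all $x>0$. Otherwise, Theorems~\ref{th:known} and~\ref{th:length} show that $U(p)$ is covered by at most $k$ intervals of total logarithmic length at most $L_k(\kappa_n)$. We apply (\ref{eq:wt}) to each of them. For the cardinality, an interval $I$ contains at most $\ell(I)/\uu+1$ floating point numbers.
\end{proof}

Negative arguments are handled by applying the theorem to $p(-X)$. The polynomials $p(X)$ and $p(-X)$ have at most $n$ sign changes together. By (\ref{eq:Lbig}), the unfaithful arguments of both signs thus have total weight at most $\pi^2n/(2\ln\kappa_n)+2n\uu$.

\begin{remark}\label{rem:dyn}
The dynamic test of \cite{LL} certifies $\bar r$ when $\widehat\alpha<\frac\uu2|\bar r|$, where $\widehat\alpha$ is the computed value of
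\[
\frac{\gamma_{2n-1}}{1-2(n+1)\uu}\sum_i(|\pi_i|+|\sigma_i|)x^i .
\]
Suppose $t\ge11$ and $\cond(p,x)<\kappa_n/2$. Then $\gamma_{2n}<\sqrt\uu/2$, and Theorem~\ref{th:known} gives
\[
\widehat\alpha\le1.1\,\gamma_{2n}^2\widetilde p(x)<0.3\,\uu|p(x)|,\qquad|\bar r|\ge(1-2\uu)|p(x)| .
\]
So the test succeeds. For $t\ge11$, Theorem~\ref{th:upper} therefore also bounds the set of uncertified arguments, with $\kappa_n/2$ in place of $\kappa_n$.
\end{remark}

\section{Polynomials that attain the bound}\label{sec:sharp}

\subsection{A fixed number of sign changes}

For fixed $n$ and $k\ge1$, Theorem~\ref{th:upper} and (\ref{eq:Lsmall}) give $\#U(p)=O(\uu^{1/k-1})$. For $k\ge3$, the test polynomials of \cite{LL} attain this order.

\begin{theorem}\label{th:binom}
Fix $k\ge3$, and let $p$ be the expanded form of $(1-X)^k$. Then $\#U(p)=\Theta(\uu^{1/k-1})$ as $t\to\infty$.
\end{theorem}

\begin{proof}
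Only the lower bound remains. Implied constants may depend on $k$. Consider the arguments $x=1+2\uu m$, for the integers $1\le m\le M$, where $M$ is the largest integer with $(2\uu M)^k\le\uu/512$. Then $M=\Theta(\uu^{1/k-1})$ and $|p(x)|\le\uu/512$. We claim that, for large $t$, $x\in U(p)$ whenever
\begin{equation}\label{eq:two}
\Big\|\frac1{\uu x}\Big\|\ge\frac3{32}\qquad\text{and}\qquad\Big\|\frac{32\,p(x)}{\uu^2}\Big\|>\frac18 .
\end{equation}

We have $S_1=(p(x)-1)/x$. By (\ref{eq:known}), $|s_1|>1/2$, so $s_1\in\uu\Z$. The first condition gives $|S_1-s_1|\ge\uu/16$. By (\ref{eq:known}) again, $|c_1|\ge\uu/32$, hence $c_1\otimes x\in(\uu^2/32)\Z$.

Rounding a multiple of a power of two gives a multiple of the same power. Since $s_1x\in\uu^2\Z$, the numbers $p_0,\pi_0,s_0,\sigma_0$ lie in $\uu^2\Z$, and so $\bar r\in(\uu^2/32)\Z$. A faithful result would satisfy $|\bar r-p(x)|\le\uu^2/256$ by (\ref{eq:faith}). This contradicts the second condition and proves the claim.

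Next we show that the two sequences in (\ref{eq:two}) become equidistributed modulo $1$. By Weyl's criterion, it suffices to show that the exponential sums of $q$ times these sequences are $o(M)$, for each fixed integer $q\ge1$.

The second derivative of $m\mapsto q/(\uu(1+2\uu m))$ is of order $\uu$. Van der Corput's estimate \cite[Theorem 5.9]{Tit} bounds the first sum by $O(M\uu^{1/2}+\uu^{-1/2})$. This is $o(M)$ because $k\ge3$.

The second phase is $\pm q2^{k+5}\uu^{k-2}m^k$. In lowest terms, its coefficient has a denominator $Q=\Theta(\uu^{2-k})$. Weyl's inequality \cite[Lemma 2.4]{Vau} bounds the sum by
\[
M^{1+o(1)}\big(Q^{-1}+M^{-1}+QM^{-k}\big)^{2^{1-k}}.
\]
The three terms in parentheses are $O(\uu^{2/3})$, so this is again $o(M)$.

The conditions (\ref{eq:two}) thus fail for proportions $3/16+o(1)$ and $1/4+o(1)$ of the integers $m$. Hence $\#U(p)\ge M/2$ for large $t$.
\end{proof}

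\subsection{Many sign changes}

For $k\le n$, let $W(n,k,t)$ be the supremum of $\wgt(U(p))$ over the polynomials of degree $n$ with coefficients in $\F$ and $k$ sign changes.

\begin{theorem}\label{th:main}
If $t\to\infty$, $k/t\to\infty$ and $\ln n=o(t)$, then
\[
W(n,k,t)=(1+o(1))\,\frac{\pi^2}{2\ln2}\,\frac kt .
\]
\end{theorem}

Since $\ln\kappa_n=(1+o(1))\,t\ln2$, the upper bound follows from Theorem~\ref{th:upper} and (\ref{eq:Lbig}).

For the lower bound, we build a random polynomial with floating point coefficients whose condition number is somewhat larger than $1/\uu$ on a long interval. At a typical argument, one random parameter then produces many more distinct exact values than the pair $(s_j,c_j)$ has states. Most of these values must be rounded unfaithfully.

Fix $0<\eps\le1/2000$, and let $t$ be large. We write $A\lesssim B$ for $A\le\uu^{-o(1)}B$, uniformly in all arguments, indices and random choices. We write $A\simeq B$ if also $B\lesssim A$. Constants and fixed powers of $n$ and $t$ are $\simeq1$. Put
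\[
\delta=\uu^{1+3\eps},\qquad h=\frac{\pi^2}{2\ln(1/\delta)},\qquad r=\lfloor t/128\rfloor,\qquad I=[e^5,e^{hk-5}].
\]
Then $hr\le1/16$ and $hk\to\infty$. Also put
\[
w_i=e^{-hi^2/2},\qquad x_i=e^{hi},\qquad g(x)=e^{(\ln x)^2/(2h)} .
\]
With $z=\ln(x/x_i)$, these quantities are related by
\begin{equation}\label{eq:gauss}
w_ix^i=g(x)\,e^{-z^2/(2h)}=g(x)\,\delta^{z^2/\pi^2}.
\end{equation}

\subsubsection{A family of ill-conditioned polynomials}

We start from the truncated theta series $T=\sum_{i=0}^k(-1)^iw_iX^i$. For real $y$, Poisson summation gives
\[
\Big|\sum_{i\in\Z}(-1)^ie^{-h(i-y)^2/2}\Big|\le\sqrt{2\pi/h}\sum_{m\text{ odd}}e^{-\pi^2m^2/(2h)}\lesssim\delta .
\]
Take $y=(\ln x)/h$ with $x\in I$. The terms with $i<0$ or $i>k$ have $|z|\ge5>\pi$, and their absolute values sum to $\lesssim\delta$. Hence
\begin{equation}\label{eq:T}
|T(x)|\lesssim\delta g(x)\qquad\text{for }x\in I .
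\end{equation}

Rounding each coefficient of $T$ separately could change $T(x)$ by about $\uu g(x)$, which is too much. We round along polynomials that are small compared with $g$ instead.

For $0\le i\le k-r$, let $\zeta_i$ be the power of two for which $\theta_i=x_i/\zeta_i$ lies in $[2^{-1/2},2^{1/2})$. Let $\rho_i=\max(1,1/\theta_i)$, and define
\[
\psi_i=w_i\rho_i^r\,X^i(1-X/\zeta_i)^r,\qquad v_i=4\uu\ufp(w_i\rho_i^r)\,X^i(1-X/\zeta_i)^r .
\]
Thus $v_i$ equals $\psi_i$ times a factor between $2\uu$ and $4\uu$. Finally let $\omega_j=4\uu\ufp(w_j)$. Every integer multiple of $\omega_j$ of magnitude at most $2w_j$ belongs to $\F$.

\begin{lemma}\label{lem:psi}
These polynomials have the following properties.
\begin{enumerate}[i)]
\item For all $x>0$, $|\psi_i(x)|\le2^{-r/2}g(x)$.
\item The absolute values of the coefficients of $X^j$ in all the $\psi_i$ sum to at most $4^rw_j$.
\item The coefficient of $X^j$ in $v_i$ is an integer multiple of $\omega_j$.
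\item For each $x\in I$ there is an index $i$ with $x_i\ge e^2x$ and $|v_i(x)|\simeq\uu^{2+2\eps}g(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $z=\ln(x/x_i)$ we have
\[
\rho_i|1-\theta_ie^z|\le\sqrt2-1+\sqrt2\,(e^{|z|}-1)\le\tfrac12\big(1+3(e^{|z|}-1)\big)\le\tfrac12e^{3|z|}.
\]
By (\ref{eq:gauss}),
\[
|\psi_i(x)|/g(x)\le2^{-r}e^{3r|z|-z^2/(2h)}\le2^{-r}e^{9hr^2/2}\le2^{-r}e^{9r/32}\le2^{-r/2},
\]
which proves i).

The coefficient of $X^{i+l}$ in $\psi_i$ has magnitude $\binom rlw_i\rho_i^r\zeta_i^{-l}$. Since $1\le\rho_i^r\theta_i^l\le2^{r/2}$, we have
\[
\frac{w_i\rho_i^r\zeta_i^{-l}}{w_{i+l}}=\rho_i^r\theta_i^le^{hl^2/2}\in[1,2^r].
\]
The upper bound gives ii). The corresponding coefficient of $v_i$ is $\pm\binom rl4\uu\ufp(w_i\rho_i^r\zeta_i^{-l})$, because $\zeta_i$ is a power of two. So the lower bound gives iii).

For iv), consider the indices $i$ with $-4\le z\le-2$. They satisfy $i\le k-1/h\le k-r$. For them $x/\zeta_i<1/2$, so $\psi_i(x)/g(x)$ lies within a factor $2^r\le\uu^{-1/128}$ of $\delta^{z^2/\pi^2}$. It therefore exceeds $\uu^{1/2}$ for the first of these indices, and is below $\uu^{3/2}$ for the last.

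We have $\zeta_{i+1}\ge\zeta_i$ and $\rho_{i+1}\ge e^{-h}\rho_i$. So for consecutive indices in this range,
\[
\psi_{i+1}(x)/\psi_i(x)\ge e^{z-h/2}e^{-hr}\ge e^{-5}.
\]
The first index with $\psi_i(x)\le\uu^{1+2\eps}g(x)$ thus has $\psi_i(x)\ge e^{-5}\uu^{1+2\eps}g(x)$.
\end{proof}

The lowest term of $\psi_i$ is $w_i\rho_i^rX^i$, with $\rho_i\ge1$. Starting from $T$, for $i=0,1,\dots,k-r$ in turn, we can therefore add $e_i\psi_i$, with $|e_i|\le2\uu$, so that the coefficient of $X^i$ becomes a multiple of $\omega_i$. Then we round each of the last $r$ coefficients to a nearest multiple of its $\omega_j$. Call the result $T^*$, and define
\[
p=T^*+\sum_{i=0}^{k-r}N_iv_i=\sum_{j=0}^ka_jX^j,
\]
where the $N_i$ are independent and uniformly distributed in $\{1,\dots,H\}$, with $H=\lceil\uu^{-2\eps}\rceil$.

\begin{lemma}\label{lem:family}
For every choice of the $N_i$, the polynomial $p$ has coefficients in $\F$ and $k$ sign changes. Moreover
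\[
|a_j-(-1)^jw_j|\le\sqrt\uu\,w_j\quad\text{for all }j,\qquad|p(x)|\lesssim\delta g(x)\quad\text{for }x\in I .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:psi} ii) gives $|a_j-(-1)^jw_j|\lesssim\uu H4^rw_j\lesssim\uu^{1-2\eps-1/64}w_j$. This proves the first inequality, so the signs alternate. By Lemma~\ref{lem:psi} iii), $a_j$ is a multiple of $\omega_j$, hence $a_j\in\F$.

Let $x\in I$. By Lemma~\ref{lem:psi} i), the multiples of the $\psi_i$ and $v_i$ change $T(x)$ by
\[
\lesssim\uu H2^{-r/2}g(x)\lesssim\uu^{1-2\eps+1/256}g(x)\le\delta g(x).
\]
The last $r$ indices have $|z|\ge4$, so by (\ref{eq:gauss}) their rounding contributes $\lesssim\delta g(x)$. We conclude with (\ref{eq:T}).
\end{proof}

\subsubsection{The states of the algorithm}

For $x\in I\cap\F$, let $j$ be the index with $x_{j-1}<x\le x_j$. We examine the state $(s_j,c_j)$ of $\algo{CompHorner}(p,x)$. By (\ref{eq:gauss}), $w_jx^j\simeq g(x)$ and $\widetilde S_j\lesssim w_j$. So (\ref{eq:known}) becomes
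\begin{equation}\label{eq:state}
|S_j-s_j|\lesssim\uu w_j,\qquad|S_j-s_j-c_j|\lesssim\uu^2w_j .
\end{equation}

The terms of the alternating sum $\sum_{i=j}^k(-1)^iw_ix^{i-j}$ decrease in magnitude. Its absolute value is thus at least $w_j-w_{j+1}x\ge(1-e^{-h/2})w_j$. With Lemma~\ref{lem:family} and (\ref{eq:state}), this gives $|s_j|\ge hw_j/8$. Hence
\[
s_j\in\Delta\Z,\qquad\text{where }\Delta=2\uu\ufp(hw_j/8)\simeq\uu w_j .
\]

Put $\eta=\uu^\eps$, and call $p$ \emph{regular at} $x$ if $\|S_j/\Delta\|\ge\eta$. In that case $|c_j|\ge\eta\Delta/2$ by (\ref{eq:state}), so
\begin{equation}\label{eq:grid}
c_j\in\Delta'\Z,\qquad\text{where }\Delta'=2\uu\ufp(\eta\Delta/2)\simeq\uu^{2+\eps}w_j .
\end{equation}

\begin{lemma}\label{lem:regular}
For all $x\in I\cap\F$ outside a set of weight $o(1)$, the polynomial $p$ is regular at $x$ with probability $1-o(1)$, uniformly in $x$.
\end{lemma}

\begin{proof}
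Fix $j$ such that $(x_{j-1},x_j]$ meets $I$, and let $i=j-r+1$. Then $0\le i\le k-r$, and $v_i$ has degree $j+1$. Let $\beta$ be the magnitude of its leading coefficient. Increasing $N_i$ by one changes $S_j/\Delta$ by $(-1)^r\alpha(x)$, where
\[
\alpha(x)=\beta(x-r\zeta_i)/\Delta .
\]
By Lemma~\ref{lem:psi}, $2\uu w_{j+1}\le\beta\le4^{r+1}\uu w_{j+1}$. So $D=\beta x_{j-1}/\Delta$ satisfies $1\le D\lesssim4^r$.

Let $R=\lceil\eta^{-1/2}\rceil\le H$. Call $x\in(x_{j-1},x_j]$ \emph{resonant} if $\|q\alpha(x)\|<2\eta$ for some integer $1\le q\le R$. Suppose that $x$ is not resonant, and fix all parameters except $N_i$. Among any $R$ consecutive values of $N_i$, at most one gives $\|S_j/\Delta\|<\eta$. So $p$ is regular at $x$ with probability at least $1-2/R$.

It remains to weigh the resonant arguments. On $(x_{j-1},x_j]$ the function $q\alpha$ increases by $qD(e^h-1)\le qD$, and its derivative with respect to $\ln x$ is at least $qD$. The set where $\|q\alpha\|<2\eta$ therefore consists of at most $3qD$ intervals, each of logarithmic length at most $4\eta/(qD)$. By (\ref{eq:wt}), their floating point numbers have weight at most
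\[
12\eta+6qD\uu\lesssim\eta .
\]
Summing over $q$ and $j$ gives a total weight $\lesssim kR\eta\lesssim\uu^{\eps/2}$, which is $o(1)$.
\end{proof}

To obtain degree $n$, we use $P=X^{n-k}p$. Its evaluation first performs the $k$ steps of the evaluation of $p$, and then $n-k$ steps with zero coefficients.

\begin{lemma}\label{lem:count}
Uniformly for $x\in I\cap\F$, the probability that $p$ is regular at $x$ and $x\notin U(P)$ is $o(1)$.
\end{lemma}

\begin{proof}
Take the index $i$ of Lemma~\ref{lem:psi} iv), and fix all parameters except $N_i$. Since $i\ge j$, the coefficients $a_0,\dots,a_{j-1}$ are fixed. So $\algo{CompHorner}(P,x)$ is a function of the pair $(s_j,c_j)$.

Two different values of $N_i$ give values of $p(x)$ that differ by at least $|v_i(x)|\simeq\uu^{2+2\eps}g(x)$. If the two values of $P(x)=x^{n-k}p(x)$ had a common faithful rounding, (\ref{eq:faith}) and Lemma~\ref{lem:family} would bound this difference by
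\[
\lesssim\uu\delta g(x)=\uu^{2+3\eps}g(x),
\]
a contradiction. Hence the values of $N_i$ with a faithful result lead to pairwise distinct pairs $(s_j,c_j)$.

We count the pairs that occur when $p$ is regular at $x$. As $N_i$ varies, $S_j$ stays in an interval of length
\[
H|v_i(x)|x^{-j}\lesssim\uu^2w_j .
\]
By (\ref{eq:state}) and $s_j\in\Delta\Z$, there are $\lesssim1$ possible values of $s_j$. For each of them, (\ref{eq:state}) and (\ref{eq:grid}) leave $\lesssim\uu^{-\eps}$ possible values of $c_j$. The conditional probability of the event is therefore $\lesssim\uu^{-\eps}/H\le\uu^\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{lem:regular} and~\ref{lem:count}, every $x\in I\cap\F$ outside a set of weight $o(1)$ belongs to $U(P)$ with probability $1-o(1)$. By (\ref{eq:wt}), the expectation of $\wgt(U(P)\cap I)$ is at least
\[
(1-o(1))(hk-10)=(1-o(1))\,\frac{\pi^2}{2(1+3\eps)\ln2}\,\frac kt .
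\]
Some choice of the $N_i$ reaches this value. By Lemma~\ref{lem:family}, the corresponding $P$ has degree $n$, coefficients in $\F$ and $k$ sign changes. Since $\eps$ is arbitrarily small, the lower bound follows.
\end{proof}

\begin{remark}
An unfaithful result is never certified by the dynamic test. By Remark~\ref{rem:dyn}, the worst-case weight of the uncertified arguments thus has the same asymptotic value as $W(n,k,t)$. In the regime of Theorem~\ref{th:main}, no sharper test for this algorithm can reduce that worst case by a constant factor.
\end{remark}

\section{Numerical values}

Table~\ref{tab} evaluates the bound of Theorem~\ref{th:length} for $t=53$ and $n=100$, where $\kappa_n\approx1.13\cdot10^{11}$. For comparison, the real polynomial $X^{n-k}(1-X)^k$ has condition number $((1+x)/|1-x|)^k$. It violates (\ref{eq:crit}) on an interval of logarithmic length $4\artanh(\kappa_n^{-1/k})$. The entries come from these formulas and not from runs of the algorithm.

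\begin{table}[ht]
\caption{Number of binades of positive arguments on which (\ref{eq:crit}) fails, for real polynomials of degree $100$ with $k$ sign changes and $t=53$.}\label{tab}
\begin{center}
\begin{tabular}{lcccccc}
$k$&1&2&5&10&50&100\\ \hline
worst case&$5.1\cdot10^{-11}$&$2.4\cdot10^{-5}$&0.062&0.85&12&25\\
$X^{100-k}(1-X)^k$&$5.1\cdot10^{-11}$&$1.7\cdot10^{-5}$&0.036&0.45&4.0&6.0
\end{tabular}
\end{center}
\end{table}

For instance, a polynomial of degree $100$ with double precision coefficients and one sign change has fewer than $3.3\cdot10^5$ unfaithful positive arguments, barring underflow and overflow. A single binade contains $4.5\cdot10^{15}$ arguments.

\section{Conclusion}

The number of sign changes of a polynomial bounds its condition number at all positive arguments at once, in the sense of (\ref{eq:dom}). This gives the exact maximal length of its ill-conditioned set, and a bound on the number of unfaithful results of the compensated Horner algorithm that depends on the degree only through $\kappa_n$.

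With unbounded exponents and $t\to\infty$, the bound has the right order for fixed degree and fixed $k\ge3$. It has the right leading constant when $k/t\to\infty$ and $\ln n=o(t)$. We have not proved matching lower bounds for $k\le2$, or when $k\to\infty$ with $k=O(t)$. The polynomials of Theorem~\ref{th:main} come from an averaging argument, and explicit ones would be useful as test cases.

Theorem~\ref{th:length} holds for every threshold $\kappa>1$, so it also applies to algorithms that simulate three or more times the working precision. Whether floating point coefficients can attain it at those larger thresholds remains open.

\end{document}
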